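# A Short Proof of the Labbé–Yaman Facet Theorem for Hub Location

Claude

*Autonomous unpublished manuscript*

#### Abstract

We study the polyhedron of the uncapacitated hub location problem with single assignment and nonnegative traffic, in the space of assignment and backbone traffic variables. Labbé and Yaman strengthened its projection inequalities and established three families of facets by listing 28 classes of points. We give a short, self-contained proof of these results. One identity proves validity and gives a test for tightness that does not involve the traffic. The facets indexed by partitions of the nodes then follow by moving nodes across the partition one at a time. The other two families are special cases of a second, equally short argument. We also shorten the derivation of the extreme rays of the single commodity projection cone.

**Keywords:** hub location; single assignment; facets; projection

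## 1. INTRODUCTION

We are concerned with the Uncapacitated Hub Location Problem with Single Assignment (UHL). Its data are a set $I$ of $n\ge 2$ nodes and an amount of traffic $t_{im}\ge 0$ for each pair in $A=\{(i,m)\in I\times I: i\ne m\}$. An element $(i,m)$ of $A$ serves both as an arc and as a *commodity* with origin $i$ and destination $m$.

A solution selects some nodes as hubs and assigns every node to one hub, each hub being assigned to itself. For $(i,j)\in A$, the binary variable $x_{ij}$ records whether $i$ is assigned to $j$. We use $x_{ii}$ as an abbreviation for $1-\sum_{j\ne i}x_{ij}$. An *assignment* is thus a vector $x\in\{0,1\}^A$ with $x_{ij}\le x_{jj}$ for all $(i,j)\in A$. Commodity $(i,m)$ *uses* arc $(j,l)$ if $x_{ij}=x_{ml}=1$, so the load of this arc is

$$
f_{jl}(x)=\sum_{(i,m)\in A}t_{im}\,x_{ij}x_{ml}.
$$

The UHL consists of minimizing a linear cost over the polyhedron

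$$
P_{UH}=\operatorname{conv}\{(x,z)\in\mathbb R^A\times\mathbb R^A:\ x\text{ is an assignment},\ z\ge f(x)\}.
$$

Skorin-Kapov et al. [6] linearize the loads with $O(n^4)$ flow variables. Labbé and Yaman [2] and Labbé et al. [3] eliminate these variables by projection and investigate $P_{UH}$. Related polyhedra are studied by Hamacher et al. [1] for multiple allocation and by Yaman [7] for modular arc capacities.

The principal result of [2] concerns facets (Propositions 12–17 and Corollary 1 there; the two statements headed "Theorem" are quoted from [3]). It strengthens a family of projection inequalities, shows that two subfamilies of the strengthened inequalities define facets, and decides when the original inequalities do. The three facet proofs list seven, seven, and fourteen classes of points, with coordinates depending on the traffic. Tightness and affine independence are left for the reader to verify. We know of no later proof.

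We prove all of these statements for arbitrary nonnegative traffic, without using any result of [2] or [3]. The inequalities are those of Labbé and Yaman, and many of the assignments we use occur in their lists. The simplification comes from three observations. Tightness can be recognized without computing a load. The affine hull of the tight assignments is a linear space, so it is enough to find the unit vectors in it. Finally, the unit vectors arise from reassigning a single node, so no independence check is needed.

Section 2 deals with the projection. Its first part, on extreme rays, is independent of the rest of the article. Section 3 contains the facet theorem and its proof.

## 2. THE PROJECTION INEQUALITIES

### 2.1. Single Commodity Case

For one commodity, the projection cone $H$ of [2] consists of the nonnegative vectors $(\alpha,\sigma,\beta)\in\mathbb R^I\times\mathbb R^I\times\mathbb R^A$ with

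$$
\alpha_j\le\sigma_j\quad\forall j\in I,\qquad \alpha_j\le\sigma_l+\beta_{jl}\quad\forall (j,l)\in A .
$$

For $S\subseteq T\subseteq I$, let $r(S,T)=(\mathbf 1_S,\mathbf 1_T,\mathbf 1_{S\times(I\setminus T)})\in H$, where $\mathbf 1$ denotes an incidence vector. Following Mirchandani [5], Labbé and Yaman determine the extreme rays by splitting off the lowest level of a vector. The standard decomposition into level sets handles all levels at once.

**Proposition 1.** (Labbé and Yaman [2, Proposition 3]) *The extreme rays of $H$ are exactly those generated by the unit vectors in the coordinates $\sigma$ and $\beta$ and by the vectors $r(S,T)$ with $\varnothing\ne S\subseteq T\subseteq I$.*

**Proof.** For $(\alpha,\sigma,\beta)\in H$, put $S_\tau=\{j:\alpha_j>\tau\}$ and $T_\tau=\{l:\sigma_l>\tau\}\supseteq S_\tau$. Then

$$
\int_0^\infty r(S_\tau,T_\tau)\,d\tau=(\alpha,\sigma,\beta'),\qquad \beta'_{jl}=\max\{0,\alpha_j-\sigma_l\}\le\beta_{jl}.
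$$

The integral is a finite nonnegative combination, and $r(\varnothing,T)$ is a sum of unit vectors in $\sigma$. Hence the listed vectors generate $H$.

The unit vectors are extreme because $H$ lies in the nonnegative orthant. Now take a point that meets with equality all constraints active at $r(S,T)$, where $S\neq\varnothing$. It vanishes outside the support of $r(S,T)$. For each $j\in S$, it satisfies $\sigma_l=\alpha_j$ if $l\in T$ and $\beta_{jl}=\alpha_j$ if $l\notin T$. It is therefore a multiple of $r(S,T)$. ∎

The condition $S\ne\varnothing$ is tacit in [2].

### 2.2. Multicommodity Case

From now on we fix an arc $(j,l)\in A$. Call a set $D$ of commodities *admissible* if it contains $(j,l)$ and has no commodity with origin $l$ or destination $j$. In the notation of [2], $D=K'\cup\{(j,l)\}$ with $K'\subseteq K_{jl}$. The projection inequality [2, (28)] reads

$$
z_{jl}\ge\sum_{(i,m)\in D}t_{im}\,(x_{ij}+x_{ml}-1). \tag{1}
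$$

In [2], $P_{UH}$ is defined with $z\ge0$ and inequalities (1) in place of $z\ge f(x)$. The two definitions agree.

**Proposition 2.** (Labbé et al. [3]) *For an assignment $x$, we have $z_{jl}\ge f_{jl}(x)$ if and only if $z_{jl}\ge0$ and (1) holds for every admissible $D$.*

**Proof.** Necessity follows from $x_{ij}x_{ml}\ge\max\{0,x_{ij}+x_{ml}-1\}$. Conversely, if $j$ or $l$ is not a hub, then $f_{jl}(x)=0$. Otherwise the commodities that use $(j,l)$ form an admissible set, for which the right-hand side of (1) is $f_{jl}(x)$. ∎

## 3. FACETS OF THE UHL POLYHEDRON

Let $e_{uv}\in\mathbb R^A$ be the unit vector of arc $(u,v)$. The vectors $0$ and $e_{uv}$ are assignments, and every coordinate of $z$ can be increased freely, so $P_{UH}$ has full dimension $2|A|$.

Put $W=I\setminus\{j,l\}$. For $(i,m)\in A$, define

$$
c_{im}=[m\in W]\,x_{im}+[i\in W]\,x_{mi},
$$

where a bracket equals 1 if its condition holds and 0 otherwise. At an assignment, $c_{im}=1$ if one of $i,m$ is a hub in $W$ and the other is assigned to it, and $c_{im}=0$ otherwise. The strengthened form of (1) is

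$$
z_{jl}\ge\sum_{(i,m)\in D}t_{im}\,(x_{ij}+x_{ml}-1+c_{im}). \tag{2}
$$

Writing out $x_{jj}$ and $x_{ll}$ turns (2) into [2, (33)]. For example, for $m\in W$, the factor of $t_{jm}$ becomes $x_{ml}-\sum_{p\ne j,m}x_{jp}$.

**Proposition 3.** (Labbé and Yaman [2, Propositions 13, 15, 17]) *For every admissible $D$, inequality (2) is valid for $P_{UH}$.*

**Proof.** We use the factorization behind the usual lower bound on a product (McCormick [4]). If $L(x)$ denotes the right-hand side of (2), then

$$
f_{jl}(x)-L(x)=\sum_{(i,m)\in A\setminus D}t_{im}\,x_{ij}x_{ml}+\sum_{(i,m)\in D}t_{im}\big((1-x_{ij})(1-x_{ml})-c_{im}\big). \tag{3}
$$

Let $x$ be an assignment. If $c_{im}=1$, then $i$ and $m$ share a hub in $W$, so $x_{ij}=x_{ml}=0$. Thus every term of (3) is nonnegative. ∎

Call an assignment *tight* if it satisfies the following conditions, under which all terms of (3) vanish:

* **(T1)** Every commodity that uses $(j,l)$ belongs to $D$.
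* **(T2)** Every $(i,m)\in D$ with $x_{ij}=x_{ml}=0$ has $c_{im}=1$.

These conditions are unchanged if we exchange $j$ with $l$ and reverse all commodities, keeping $x$ fixed. This is the symmetry used below.

**Theorem 1.** *For any traffic $t\ge0$, inequality (2) defines a facet of $P_{UH}$ in each of the following cases:*

1. *$D=S\times T$, where $(S,T)$ is a partition of $I$ with $j\in S$ and $l\in T$.*
2. *$D$ is admissible and each of its commodities has origin $j$ or destination $l$.*

Case 1 is [2, Proposition 16], with $S=I_j\cup\{j\}$ and $T=I_l\cup\{l\}$. The smallest and largest sets $D$ in case 2 give [2, Propositions 12 and 14], respectively.

**Proof.** Let $V$ be the affine hull of the tight assignments. It suffices to show that $V=\mathbb R^A$. Indeed, the face defined by (2) is proper, contains $(x,f(x))$ for every tight $x$, and is closed under increasing the $|A|-1$ coordinates of $z$ other than $z_{jl}$. Its dimension is therefore at least $\dim V+|A|-1$.

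*Case 1.* Let $a$ assign all of $S$ to $j$ and let $b$ assign all of $T$ to $l$, the remaining nodes being hubs in each case. Consider the assignments $a$, $b$, $a+b$, and $b+e_{uv}$ for distinct $u,v\in S$. They satisfy (T1) because no node is assigned across the partition. They satisfy (T2) because all of $S$ is at $j$ or all of $T$ is at $l$.

The affine combination $a+b-(a+b)=0$ shows that $V$ is a linear space. It contains $e_{uv}=(b+e_{uv})-b$ for every arc inside $S$.

Now fix $v\in T$ and reassign the nodes of $S$ to $v$ one at a time, as follows.

* If $v=l$, start from $b$ and move $j$ *first*. After this move $j$ is not a hub, so (T1) holds. All of $T$ stays at $l$, so (T2) holds.
* If $v\ne l$, start from $a+b-e_{vl}$ and move $j$ *last*. Throughout, only nodes of $S$ are at $j$ and only nodes of $T$ are at $l$, so (T1) holds. The only node of $T$ not at $l$ is $v\in W$, and every node of $S$ not at $j$ is at $v$, so (T2) holds.

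In both sequences $v$ is a hub, and a node is moved only when no other node is assigned to it. Hence all the vectors obtained are tight assignments. Moving $u$ changes the vector by $e_{uv}$ or by $e_{uv}-e_{uj}$, and in the latter case $e_{uj}\in V$ already. Thus $e_{uv}\in V$ for every arc from $S$ to $T$. By symmetry, the same holds for the arcs inside $T$ and the arcs from $T$ to $S$.

*Case 2.* Let $Q=\{q\in W:(j,q)\in D\}$. Condition (T2) is vacuous when $j$ and $l$ are both hubs. Hence $0$, $e_{uv}$ for distinct $u,v\in W$, and $e_{ql}$ for $q\in Q$ are tight. In particular, $V$ is a linear space. For $v\ne j$, consider the assignment

$$
p_v=e_{jv}+\sum_{q\in Q\setminus\{v\}}e_{ql}.
$$

It satisfies (T1) because $j$ is not a hub. Condition (T2) concerns only the commodity $(j,v)$, and only if $v\in Q$, in which case $c_{jv}=1$. So $p_v$ is tight. For the same reasons, $p_l+e_{ul}$ is tight for $u\in W\setminus Q$. It follows that $V$ contains $e_{jv}$ for all $v\ne j$ and $e_{ul}$ for all $u\in W$. Symmetry supplies the remaining unit vectors, $e_{lv}$ for $v\ne l$ and $e_{uj}$ for $u\in W$. ∎

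**Corollary 1.** (Labbé and Yaman [2, Corollary 1]) *For admissible $D$, inequality (1) defines a facet of $P_{UH}$ if and only if $t_{im}=0$ for all $(i,m)\in D\setminus\{(j,l)\}$.*

**Proof.** If these amounts vanish, then (1) coincides with (2) for the set $\{(j,l)\}$, and case 2 of Theorem 1 applies. Otherwise, take $(i,m)\in D\setminus\{(j,l)\}$ with $t_{im}>0$. At least one of $i,m$ lies in $W$, so $c_{im}$ is a nonzero linear form in $x$. By Proposition 3, this form vanishes on the face defined by (1). The equation of that face involves $z_{jl}$, so the face satisfies two independent equations and is not a facet. ∎

## 4. CONCLUSION

We derived the validity and facet results of Labbé and Yaman from the single identity (3). It replaces calculations with traffic by two combinatorial conditions on an assignment. For the partition inequalities, the fourteen classes of points in the original proof reduce to one move inside a side of the partition and one sequence of moves across it. The same conditions show that (2) defines a facet whenever each commodity of the admissible set $D$ starts at $j$ or ends at $l$. This covers their other two families and every set $D$ between them.
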